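# Tight Budgets in Information Source Finding with Querying: The Adaptivity Gap for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector sees a snapshot of a diffusion on a $d$-regular tree and may ask infected nodes whether they are the source and, if not, who informed them. The answers are unreliable. Choi and Yi compared the budgets that non-adaptive and adaptive querying need for detection probability $1-\delta$. We determine the optimal budget for every number $R$ of querying rounds, up to a factor depending only on $d$, including its dependence on the two truthfulness probabilities. Let $L=\log(1/\delta)$ and $\kappa=1-\frac{\log(d-1)}{d-2}$. At a fixed positive noise level in the identity answers, the budget is $\Theta(R\sqrt L\,e^{2\sqrt{\kappa L}/R})$ for $R\le\sqrt L$ and $\Theta(L)$ for larger $R$. The adaptivity gap is therefore $\Theta(e^{2\sqrt{\kappa L}}/\sqrt L)$, and $\Theta(\sqrt L)$ rounds are necessary and sufficient to reduce it to a constant.

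## I. Introduction

Tracing a rumor or an infection back to its origin is a basic inference task on networks. One snapshot is not enough for this: on regular trees the best estimator fails with constant probability [4]. A natural remedy is to question the infected individuals, although questions are costly and the answers may be false.

Choi and Yi [1], building on [3] and continued in [2], studied identity and direction (id/dir) questions that are answered truthfully with probabilities $p$ and $q$. They defined the *adaptivity gap* $AG(\delta)$ as the ratio of the non-adaptive to the adaptive budget within two hop-based classes of schemes. Their main theorem states that
$$\frac{U_1\,\delta^{-1/2}}{\log^{\alpha}(1/\delta)}\le AG(\delta)\le \frac{U_2\,\delta^{-1}}{\log^{\alpha/2}(1/\delta)},\qquad \alpha\in\{1,2\}.\tag{1}$$

Results on related problems give more. Write $L=\log(1/\delta)$. Following [5], [6], Addario-Berry et al. [7] proved that the smallest set containing the source with probability $1-\delta$ has size $\exp(\Theta(\sqrt L))$. Noisy search among $n$ nodes takes $O(\log n+L)$ sequential queries [8], [9]. For unrestricted schemes, these results together determine the *logarithm* of the gap up to a constant factor.

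An investigator can usually question many people at once, but can do so only a few times. We therefore consider schemes that work in $R$ rounds. Rounds have been studied for noiseless search in trees [10] and for noisy computation [11]. In liar games with arbitrary subset questions and a fixed number of lies, two rounds are asymptotically as good as full adaptivity [12]. Source finding behaves differently.

Our contributions are as follows. First, we prove a necessary budget for all $R$-round schemes (Theorem 1). Second, we give an algorithm that matches it up to a factor depending only on $d$, simultaneously in $R$, $\delta$, $p$ and $q$ (Theorem 2). Repeating each question until it is reliable at level $\delta$ would lose a factor $\sqrt L$, so the algorithm tolerates wrong rounds and recovers from them. Third, we obtain the exact order of the adaptivity gap for every $R$, and of the number of rounds needed to close it (Theorem 3).

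Our setting differs from [1] in allowing any number of rounds and any choice of respondents. For comparison, we also treat the hop-based classes of [1] (Theorem 4). Their gap is $\delta^{-o(1)}$, so the lower bound in (1) cannot hold with a constant independent of $\delta$. None of our proofs uses the results of [1]–[3].

## II. Model Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

### A. Diffusion Model and MLE

Let $G$ be the infinite $d$-regular tree, $d\ge3$. Information spreads from a source $v_1$ with independent unit-rate exponential delays on the edges. The detector sees the tree $G_N$ of the first $N$ infected nodes, with uniformly random labels. We use three known facts.

**(F1)** [4] The posterior probability that $v=v_1$ is proportional to the *rumor centrality* $\rho(v)$. If $u,w$ are adjacent and $T$ infected nodes lie on $w$'s side of the edge, then $\rho(w)/\rho(u)=T/(N-T)$.

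Let $\mathrm{rk}(v)$ be the position of $v$ in decreasing order of $\rho$, with ties broken by label. The node of rank one is the maximum likelihood estimator (MLE), called the rumor center $v_{RC}$.

**(F2)** [7, Prop. 3.1 and Rem. 1.3] Root $G$ at $v_1$ and put $a=1/(d-2)$. The fraction of infected nodes in the subtree of $u$ converges almost surely to a limit $\mu_u>0$. The *splits* $(\mu_w/\mu_u)_{w\text{ child of }u}$ are independent Dirichlet$(a,\dots,a)$ vectors. In particular, for $u\ne v_1$, each $-\log(\mu_w/\mu_u)$ is exponential with rate $a$.

**(F3)** [6, Cor. 1] For small $\varepsilon$, some set of $C/\varepsilon$ nodes computed from $G_N$ misses $v_1$ with probability at most $\varepsilon+o(1)$ as $N\to\infty$.

### B. Querying Model and Algorithm Classes

**Querying with untruthful answers.** One unit of budget buys one id/dir query to an infected node $x$. Number the neighbors of $x$ in $G$ by $1,\dots,d$. For a candidate source $u$, the *state* $\sigma_x(u)$ is $0$ if $u=x$, and otherwise is the neighbor of $x$ in the direction of $u$.

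An answer is either "yes" or the number of a neighbor. Answers are drawn independently from the law $P_{\sigma_x(v_1)}$, where for distinct $i,j\ge1$,
$$P_0(\text{yes})=p,\quad P_0(j)=\tfrac{1-p}{d};\qquad P_i(\text{yes})=1-p,\quad P_i(i)=pq,\quad P_i(j)=p\bar q.$$
Here $p\in(1/2,1]$, $q\in(1/d,1]$ and $\bar q=(1-q)/(d-1)$. This is the model of [1], completed by the convention that a source who denies being the source names a uniformly random neighbor.

**Definition 1.** A scheme in the class $\mathcal B(R,K)$ asks at most $R$ batches of queries, and at most $K$ queries in total on every run. It then outputs a node $\hat v$. Each batch, including its size, may depend on the snapshot, on the answers to earlier batches and on private randomness. We let $K_R(\delta)$ be the least $K$ for which schemes in this class achieve
$$\limsup_{N\to\infty}\mathbb P[\hat v\ne v_1]\le\delta.$$

Thus $R=1$ is non-adaptive querying and $R=\infty$ is fully adaptive querying.

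**Definition 2** (hop-based classes [1]). A scheme in $\mathcal{NA}(r,K)$ asks $r$ queries to each of the $\lfloor K/r\rfloor$ infected nodes nearest to $v_{RC}$. A scheme in $\mathcal{AD}(r,K)$ walks from $v_{RC}$ along edges and asks $r$ queries per visit. It chooses each move from the answers, except that the move is random after $r$ answers "yes". We let $K_{na}(\delta)$ and $K_{ad}(\delta)$ be the least budgets in these classes, with $r$ and the estimator optimized.

## III. Main Results

We measure the information in one answer by
$$I_{\rm dir}=-\log\big(1-p(\sqrt q-\sqrt{\bar q})^2\big),\qquad I_{\rm id}=I_{\rm dir}-\log\big(4p(1-p)\big).$$
These may be infinite. They give two repetition counts,
$$r_{\rm dir}=\max\{1,\sqrt L/I_{\rm dir}\}\ \ge\ r_{\rm id}=\max\{1,\sqrt L/I_{\rm id}\}.$$
We also set
$$\kappa=1-\frac{\log(d-1)}{d-2},\quad n_\delta=e^{2\sqrt{\kappa L}},\quad \beta_R=\Big(\frac{n_\delta\, r_{\rm id}}{r_{\rm dir}}\Big)^{1/R},\quad \bar R=\min\{R,\lfloor\sqrt L\rfloor\}.$$
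Theorems 1–3 assume that
$$L\ge L_0(d)\quad\text{and}\quad r_{\rm dir}\le\sqrt{n_\delta},\tag{2}$$
where $L_0(d)$ is a sufficiently large constant. For fixed $p,q$, this holds for all small $\delta$. It also allows $p,q$ to vary with $\delta$. Under (2),
$$e^{\sqrt{\kappa L}/R}\le\beta_R\le e^{2\sqrt{\kappa L}/R}.\tag{3}$$

### A. $R$-Round Querying: Necessary and Sufficient Budgets

***(1) Necessary budget.***

**Theorem 1.** *Under (2), for every $R\in\{1,2,\dots,\infty\}$,*
$$K_R(\delta)\ \ge\ c\,\bar R\,r_{\rm dir}\,\beta_{\bar R}\ =\ c\,\bar R\,\big(r_{\rm dir}^{\,\bar R-1}\,r_{\rm id}\,n_\delta\big)^{1/\bar R}.$$

The formula can be read as follows. The snapshot leaves about $n_\delta$ candidates. A round of $k$ queries divides their number by about $k/r_{\rm dir}$, and the last round can check about $k/r_{\rm id}$ of them. In particular, the non-adaptive budget is governed by $I_{\rm id}$, and the fully adaptive budget by $I_{\rm dir}$.

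***(2) Sufficient budget.*** Our weighted separator algorithm **WS**$(R)$ uses two operations.

- To *read* a node at level $\varepsilon$, query it $1+\lfloor10\log(d/\varepsilon)/I_{\rm dir}\rfloor$ times and take the maximum likelihood state.
- To *test* a node at level $\varepsilon$, do the same with $I_{\rm id}$ in place of $I_{\rm dir}$. The node *passes* if the resulting state is $0$.

With the constant $C_0\ge1$ of Proposition 1 below, the parameters are
$$s=\lceil\sqrt{L/\kappa}\,\rceil,\quad n=10e^{\kappa}C_0n_\delta,\quad B=5\beta_R,\quad m=3n\beta_R^{1-R}.$$

---

**Algorithm 1: WS$(R)$**, for $1\le R\le\sqrt L$.

1. Set $w(u)=\sqrt{n/\mathrm{rk}(u)}$ if $\mathrm{rk}(u)\le n$, and $w(u)=0$ otherwise.
2. Repeat $R-1$ times:
   - **(a)** Let $\tilde w=w$, except that a node holding more than half of the total weight is lowered to the total weight of the other nodes. Put $\lambda=\frac1B\sum_u\tilde w(u)$.
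   - **(b)** Choose a set $S$ of at most $2B$ nodes such that each component of $G_N-S$ has $\tilde w$-weight below $\lambda$ and at most two neighbors in $S$ (Lemma 2).
   - **(c)** For $x\in S$ put $h_x=4\log(2d)+2\tilde w(x)/\lambda$. In one batch, read each $x\in S$ at level $e^{-2sh_x}/(2BR)$, obtaining $\hat\sigma_x$.
   - **(d)** Multiply each $w(u)$ by $e^{-\ell(u)}$, where $\ell(u)=\sum_{x\in S}h_x\mathbf 1\{\hat\sigma_x\ne\sigma_x(u)\}$.
3. List the nodes as $u_1,u_2,\dots$ in decreasing order of $w$. In one batch, test $u_1$ at level $\delta/10$, and each $u_j$ with $2\le j\le m$ at level $(j/m)^{2s}/m$.
4. Return the first node in the list that passes, or $u_1$ if none does.

---

**Theorem 2.** *Under (2), **WS**$(\bar R)$ has limiting detection probability at least $1-\delta$ and uses at most $C\bar Rr_{\rm dir}\beta_{\bar R}$ queries. Hence, for every $R$,*
$$K_R(\delta)\ \asymp\ \bar R\,\big(r_{\rm dir}^{\,\bar R-1}\,r_{\rm id}\,n_\delta\big)^{1/\bar R}.$$

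Lowering the weight of contradicted candidates goes back to Berlekamp [13] and underlies the sequential algorithms of [8], [9]. The additional step here is a batch that reduces a potential on *pairs* of candidates by a factor $\beta_R^2$, whatever the answers are (Lemma 4).

### B. Adaptivity Gap

**Definition 3.** The $R$-round adaptivity gap is $AG_R(\delta)=K_R(\delta)/K_\infty(\delta)$.

**Theorem 3.** *Under (2),*
$$K_\infty(\delta)\asymp\sqrt L+\frac{L}{I_{\rm dir}},\qquad AG_R(\delta)\asymp\frac{\bar R}{\sqrt L}\Big(\frac{n_\delta\,r_{\rm id}}{r_{\rm dir}}\Big)^{1/\bar R}.$$
*Moreover, there is $g_0(d)$ such that, for $g\ge g_0(d)$, the least $R$ with $AG_R(\delta)\le g$ is $\asymp1+\sqrt L/\log g$.*

For fixed $p,q$, the orders as $\delta\to0$ are as follows.

| Truthfulness | $K_R$ for $R\le\sqrt L$ | $K_\infty$ | $AG_1$ |
|---|---|---|---|
| $p<1$ | $R\sqrt L\,n_\delta^{1/R}$ | $L$ | $n_\delta/\sqrt L$ |
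| $p=1,\ q<1$ | $R\sqrt L\,(n_\delta/\sqrt L)^{1/R}$ | $L$ | $n_\delta/L$ |
| $p=q=1$ | $R\,n_\delta^{1/R}$ | $\sqrt L$ | $n_\delta/\sqrt L$ |

The hop-based classes have a larger gap, because a ball is a wasteful candidate set.

**Theorem 4.** *For fixed $d,p,q$, as $\delta\to0$, both $K_{na}(\delta)$ and $AG(\delta)=K_{na}(\delta)/K_{ad}(\delta)$ are of the form*
$$(d-1)^{(1+o(1))L/\log L}.$$

An upper bound of this form with a larger constant in the exponent already follows from [6, Cor. 2].

## IV. Proofs

### A. Three Tools

The snapshot enters Theorems 1–3 only through the following estimate, which sharpens the $\exp(\Theta(\sqrt L))$ bound of [7]. It is proved in Section IV-E. Moments of a rank are the guessing moments of Arıkan [14].

**Proposition 1.** *As $N\to\infty$, $\mathrm{rk}(v_1)$ converges in law to a finite random variable $X$. There are constants $c_0>0$ and $C_0\ge1$, depending only on $d$, such that for all integers $s\ge1$ and all real $t\ge0$,*
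$$\|X\|_s\le C_0e^{\kappa s},\qquad \mathbb P\big[X>c_0e^{2\sqrt{\kappa t}}\big]\ge e^{-t}.$$

Below, $D(\cdot\|\cdot)$ is relative entropy and $\mathrm{kl}$ is its Bernoulli version.

**Lemma 1.** *(a) A reading or a test at level $\varepsilon$ is wrong with probability at most $\varepsilon$.*

*(b) If $I_{\rm dir}<\infty$, there is an answer law $Q$ with $D(Q\|P_j)\le CI_{\rm dir}$ for all $j\ge1$ and $D(Q\|P_0)\le CI_{\rm id}$.*

*Proof.* Put $\Delta=(\sqrt q-\sqrt{\bar q})^2$ and $J=-\log(4p(1-p))$.

(a) Let $b_{ij}=\sum_y\sqrt{P_i(y)P_j(y)}$. For distinct $i,j\ge1$ we have $b_{ij}=1-p\Delta=e^{-I_{\rm dir}}$. Also $b_{0j}=\sqrt{p(1-p)}\,(1+h)$, where $h=(\sqrt q+(d-1)\sqrt{\bar q})/\sqrt d$ satisfies $h^2=1-\frac{d-1}d\Delta$. Hence
$$b_{0j}^2\le e^{-J}(1+h^2)/2\le e^{-J-\Delta/3}.$$
By convexity in $\Delta$, we have $I_{\rm dir}\le\Delta\log\frac1{1-p}\le J+\Delta\log4$. So $I_{\rm id}\le5(J+\Delta/3)$, and $b_{0j}\le e^{-I_{\rm id}/10}$.

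After $r$ samples from $P_i$, state $j$ has likelihood at least that of $i$ with probability at most $b_{ij}^r$. A union bound over at most $d$ states proves (a).

(b) Let $Q=\prod_{j=1}^dP_j^{1/d}/Z$. The normalizer is $Z=1-p+p\chi\le1$, where $\chi=dq^{1/d}\bar q^{\,1-1/d}$. By symmetry, $D(Q\|P_j)=-\log Z$ for all $j\ge1$.

The functions $-\log\chi$ and $-\log(1-\Delta)$ are positive and continuous for $q\in(1/d,1)$. Both have order $(q-1/d)^2$ at the left end and order $\log\frac1{1-q}$ at the right end. Thus $\chi\ge(1-\Delta)^C$ for some $C\ge1$, and this also holds at $q=1$. Jensen's inequality gives $Z\ge(1-p\Delta)^C$, which is the first bound.

For the second bound we may assume $p<1$. Then $D(Q\|P_0)=\mathrm{kl}(y\|p)$, where $y=Q(\text{yes})\ge1-p$. If $y\ge p$, this is at most $\mathrm{kl}(y\|1-p)\le D(Q\|P_1)$. Otherwise, with $x=2p-1$, it is at most
$$\mathrm{kl}(1-p\|p)=2\sum_{k\ge1}\frac{x^{2k}}{2k-1}\le2\sum_{k\ge1}\frac{x^{2k}}k=2J.\qquad\blacksquare$$

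The last tool is the standard tree separator, together with its closure under lowest common ancestors.

**Lemma 2.** *Let a finite tree $T$ have nonnegative node weights of total $W$, and let $\lambda>0$. There is a set $S$ with $|S|\le W/\lambda$ such that every component of $T-S$ has weight below $\lambda$. Allowing $|S|\le2W/\lambda$, we can also ensure that every component has at most two neighbors in $S$.*

*Proof.* Root $T$. Repeatedly choose a deepest node whose remaining subtree has weight at least $\lambda$, put it in $S$, and delete that subtree. This proves the first claim.

Closing $S$ under lowest common ancestors at most doubles its size. Afterwards a component has at most one neighbor above it. It also has at most one below it, since the lowest common ancestor of two such neighbors would lie in the component. $\blacksquare$

### B. Proof of Theorem 1

For a fixed snapshot and a deterministic scheme, let $\mathbb P_v$ be the law of the answers when the source is $v$. We begin with a change-of-measure bound of the usual type.

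**Lemma 3.** *Let $K=K_R(\delta)$. Suppose that for every snapshot and every deterministic scheme in $\mathcal B(R,K)$ there are laws $\mathbb Q_v$ with*
$$D(\mathbb Q_v\|\mathbb P_v)\le\Gamma\ \text{ for all }v,\qquad\sum_v\mathbb Q_v[\hat v=v]\le M.$$
*If $2\Gamma+2\le L$, then $2M>c_0\exp\big(2\sqrt{\kappa(L-2\Gamma-2)}\big)$.*

*Proof.* All but at most $2M$ nodes have $\mathbb Q_v[\hat v\ne v]\ge1/2$. For such a node, data processing gives
$$\Gamma\ge\tfrac12\log\frac1{\mathbb P_v[\hat v\ne v]}-\log2,$$
that is, $\mathbb P_v[\hat v\ne v]\ge e^{-2\Gamma}/4$. By (F1), these nodes have posterior mass at least $\mathbb P[\mathrm{rk}(v_1)>2M\mid G_N]$.

Average over the snapshot and the scheme's private randomness, and let $N\to\infty$. This gives $\delta\ge\frac14e^{-2\Gamma}\mathbb P[X>2M]$. If the conclusion failed, Proposition 1 would give $\delta\ge e^2\delta/4$, which is false. $\blacksquare$

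**Few rounds.** Suppose $R\le\epsilon\sqrt L$, where $\epsilon=\epsilon(d)\le1/2$ is small. We construct $\mathbb Q_v$ one round at a time.

Suppose the next batch has $k$ queries. Apply the first part of Lemma 2, with the query counts as weights and $\lambda=r_{\rm dir}$, to obtain $S$. A node becomes *exposed* if it lies in $S$ or receives at least $r_{\rm id}$ queries in this batch. It stays exposed afterwards. Under $\mathbb Q_v$ the batch is answered as follows.

- If $v$ is exposed, all answers have their true laws.
- Otherwise let $A$ be the component of $G_N-S$ containing $v$. Queries in $A$ are answered independently from $Q$, and the others from their true laws.

In the second case, $A$ receives fewer than $r_{\rm dir}$ queries and $v$ receives fewer than $r_{\rm id}$. A nonnegative integer below $\max\{1,\sqrt L/I\}$ is either zero or below $\sqrt L/I$. In particular, $Q$ is never used when $I_{\rm dir}=\infty$. By Lemma 1(b), each round contributes at most $C\sqrt L$ to the relative entropy. The chain rule lets us take $\Gamma=CR\sqrt L$.

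To find $M$, let $\omega$ be a history of completed rounds. Let $U(\omega)$ be the sum, over nodes $v$ not exposed in $\omega$, of the probability that $\hat v=v$ when the run continues from $\omega$ under the rules of $\mathbb Q_v$. After the last round, $U\le1$.

For the batch following $\omega$, put $x=dk/r_{\rm dir}$ and $\gamma=r_{\rm dir}/r_{\rm id}\ge1$. At most $2k/r_{\rm id}\le\gamma x$ nodes become exposed, and there are at most $1+x$ components. A node outside a component $A$ has the same state for every $v\in A$. Hence all unexposed $v\in A$ induce the *same* law on the answers $y$ to this batch, and together they contribute at most $\max_yU(\omega y)$. Therefore
$$U(\omega)\le\gamma x+(1+x)\max_yU(\omega y),$$
or equivalently
$$U(\omega)+\gamma\le(1+x)\big(\max_yU(\omega y)+\gamma\big).$$
Along any history the values of $x$ sum to at most $dK/r_{\rm dir}$. Iterating and using the AM–GM inequality, we may take
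$$M=2\gamma\Big(1+\frac{dK}{Rr_{\rm dir}}\Big)^R.$$

For small $\epsilon$, Lemma 3 applies. Since $\sqrt{L-z}\ge\sqrt L-z/\sqrt L$ for $0\le z\le L$, it gives $2M\ge c_0n_\delta e^{-CR}$. Taking $R$-th roots,
$$1+\frac{dK}{Rr_{\rm dir}}\ge c\beta_R,$$
where $c$ does not depend on $\epsilon$. By (3), $c\beta_R\ge2$ once $\epsilon$ is small. Thus $K\ge cRr_{\rm dir}\beta_R$.

**Many rounds.** Suppose $R>\epsilon\sqrt L$. Then $\beta_{\bar R}\le C$ by (3), so it suffices to prove $K\ge c\sqrt L$ and $K\ge cL/I_{\rm dir}$.

On a given snapshot, a deterministic scheme has at most $(d+1)^K$ possible outputs. Lemma 3 with $\mathbb Q_v=\mathbb P_v$, $\Gamma=0$ and $M=(d+1)^K$ gives $K\ge c\sqrt L$.

For the other bound assume $I_{\rm dir}<\infty$, and list the queries one at a time. Let $\mathbb Q_v$ answer from $Q$ before the first query to $v$, and from the true laws starting with that query. Then we may take $\Gamma=CKI_{\rm dir}$. Moreover, $\mathbb Q_v[\hat v=v]$ is at most the probability that $v$ is queried or output when all answers come from $Q$. So we may take $M=K+1$.

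If $K<cL/I_{\rm dir}$ with $c$ small, then $2\Gamma+2\le L/2$, and Lemma 3 gives $2(K+1)>c_0n_\delta^{1/\sqrt2}$. On the other hand, (2) gives $K\le\sqrt L\,r_{\rm dir}\le\sqrt{Ln_\delta}$. These bounds are incompatible for $L\ge L_0$. $\blacksquare$

### C. Proof of Theorem 2

Assume $R=\bar R$. Define the potential $\Phi(w)=\sum_{u\ne v}w(u)w(v)$, where the sum is over ordered pairs.

**Lemma 4.** *If one execution of Step 2 changes $w$ to $w'$, then $\Phi(w')\le22\Phi(w)/B^2\le\Phi(w)/\beta_R^2$, whatever the answers are.*

*Proof.* Call the components of $G_N-S$ and the single nodes of $S$ *cells*. By Step 2(b), the cells form a tree of maximum degree at most $d$, in which no two components are adjacent. The loss $\ell$ is constant on each cell. Let $A_0$ be a cell of least loss, and write $z_A=\tilde w(A)/\lambda$ and $z_0=z_{A_0}$.

Let $A$ be a cell at distance $j\ge1$ from $A_0$. The path between them, ends included, contains at least $j/2$ nodes of $S$. Each such node $x$ has different states for $A$ and $A_0$, so it adds $h_x$ to at least one of their losses. Since $z_A<1$ whenever $A$ is a component,
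$$\ell(A)\ge\tfrac12\big(\ell(A)+\ell(A_0)\big)\ge j\log(2d)+(z_A-1)+(z_0-1).$$

Put $\tilde w'=\tilde we^{-\ell}$. There are at most $d^j$ cells at distance $j$, and $ze^{1-z}\le1$ for all $z\ge0$. Hence
$$\sum_{A\ne A_0}\tilde w'(A)\le\lambda e^{1-z_0}\sum_{j\ge1}d^j(2d)^{-j}=\lambda e^{1-z_0}.$$
We now bound the three kinds of pairs in $\Phi(\tilde w')$.

- Pairs inside $A_0$ contribute at most $\lambda^2$, because $A_0$ is a single node or has weight below $\lambda$.
- Pairs with exactly one node in $A_0$ contribute at most $2\lambda^2z_0e^{1-z_0}\le2\lambda^2$.
- The remaining pairs contribute at most $e^2\lambda^2$.

Thus $\Phi(\tilde w')\le11\lambda^2$.

Let $\eta\ge1$ be the factor by which Step 2(a) lowered a weight, with $\eta=1$ if no weight was lowered. A pair contains the lowered node at most once, so $\Phi(w')\le\eta\Phi(\tilde w')\le11\eta\lambda^2$.

It remains to check that $\Phi(w)\ge\eta(B\lambda)^2/2$. If a node was lowered, the pairs containing it already contribute this amount. Otherwise every weight is at most $B\lambda/2$, and the bound follows from $\Phi(w)=\sum_uw(u)(B\lambda-w(u))$. $\blacksquare$

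**Error probability.** Let $\Lambda$ be the sum of $\ell(v_1)$ over the first $R-1$ rounds. Only wrong readings contribute to it. Condition on the snapshot, the source and the earlier rounds. By Lemma 1(a), the next round satisfies
$$\mathbb E\,e^{2s\ell(v_1)}\le\Big(1+\frac1{2BR}\Big)^{2B}\le e^{1/R}.$$
Hence
$$\mathbb E[e^{2s\Lambda}\mid G_N,v_1]\le e.\tag{4}$$

The initial weights sum to at most $2n$. By Lemma 4, the weights in Step 3 satisfy $\Phi(w)\le(2m/3)^2$. Suppose $\mathrm{rk}(v_1)\le n$, and let $v_1=u_j$. If $j\ge2$, then
$$\tfrac12j^2w(v_1)^2\le j(j-1)w(v_1)^2\le\Phi(w),$$
and therefore
$$\frac jm\le\frac1{w(v_1)}=\sqrt{\frac{\mathrm{rk}(v_1)}n}\;e^{\Lambda}.\tag{5}$$

The output is correct if $j\le m$ and the first $j$ tests are right. Given the source and everything before Step 3, the error probability is therefore at most
$$\frac{\delta}{10}+\mathbf 1\{j\ge2\}\Big(\frac jm\Big)^{2s}.$$
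This bound holds trivially when $j>m$. We use (4) and (5) when $\mathrm{rk}(v_1)\le n$, and the bound $1$ otherwise, to get
$$\mathbb P[\hat v\ne v_1]\le\frac\delta{10}+e\,\mathbb E\big[\min\{1,\mathrm{rk}(v_1)/n\}^s\big].$$
Since $\kappa s+L/s\le2\sqrt{\kappa L}+\kappa$, we have $n\ge10C_0e^{\kappa s+L/s}$. By Proposition 1, the last expectation has limit at most $10^{-s}\delta$. The limiting error is thus at most $(1+e)\delta/10<\delta$.

**Budget.** In Step 2 we have $\sum_xh_x\le CB$ and $\log(2dBR)\le Cs$. Each such round therefore costs at most
$$\sum_{x\in S}\big(1+Csh_x/I_{\rm dir}\big)\le C\beta_Rr_{\rm dir}.$$
In Step 3 we have $\log(dm)\le Cs$ and $\sum_{j\le m}\log(m/j)\le m$. That round costs at most $Cmr_{\rm id}+CL/I_{\rm id}$.

By the definition of $\beta_R$, we have $mr_{\rm id}\le C\beta_Rr_{\rm dir}$. By (3), $R\beta_R\ge R\log\beta_R\ge\sqrt{\kappa L}$, so $L/I_{\rm id}\le\sqrt L\,r_{\rm dir}\le CR\beta_Rr_{\rm dir}$. The total is at most $CRr_{\rm dir}\beta_R$ on every run. $\blacksquare$

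### D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The two displayed formulas follow from Theorems 1 and 2, since $\beta_{\lfloor\sqrt L\rfloor}\asymp1$. Put $y=\sqrt L/\bar R\ge1$. By (3),
$$ce^{\sqrt\kappa\,y}/y\le AG_R(\delta)\le Ce^{2\sqrt\kappa\,y}.$$
For $g\ge g_0$, the inequality $AG_R(\delta)\le g$ therefore implies $y\le C\log g$, and is implied by $y\le c\log g$. This gives the last claim. $\blacksquare$

*Proof of Theorem 4.* The nodes with $\mu_u>1/2$ form a path from $v_1$. Let $\zeta$ be its length. For a node $u$ at depth $l\ge1$,
$$\mathbb P[\zeta\ge l]=d(d-1)^{l-1}\,\mathbb P[\mu_u>1/2].$$
Let $E$ be a sum of $l-1$ independent exponentials of rate $a$. By (F2), the last probability lies between $c\,\mathbb P[E<\frac12\log2]$ and $\mathbb P[E<\log2]$. Both are $e^{O(l)}/(l-1)!$, so
$$\mathbb P[\zeta\ge l]=e^{-l\log l+O(l)}.\tag{6}$$
By (F1), almost surely $v_{RC}$ is the endpoint of this path for all large $N$.

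For the upper bounds, use (6) to choose $l\sim L/\log L$ with $\mathbb P[\zeta>l]\le\delta/2$. The ball of radius $l$ around $v_{RC}$ has at most $3(d-1)^l$ nodes. By Lemma 1(a), $r=O(L)$ queries per node give all their states correctly with probability at least $1-\delta/2$. Hence $K_{na}=O(L(d-1)^l)$. Following the states for at most $l+1$ visits similarly gives $K_{ad}=O(L^2)$. Also $K_{ad}\ge1$ for small $\delta$.

For the lower bound, let $l=\lceil\log_{d-1}K_{na}\rceil$. With probability tending to one as $N\to\infty$, the ball of radius $l$ around $v_{RC}$ is fully infected and so contains all respondents. A node at distance at least $l+2$ then induces the same answer law as its neighbor toward $v_{RC}$, and its posterior is no larger. Some optimal estimator therefore never outputs such a node. Thus $\mathbb P[\zeta\ge l+2]\le\delta$, and (6) gives $l\ge(1-o(1))L/\log L$. $\blacksquare$

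### E. Proof of Proposition 1

**Step 1: the limit law.** Let $\mathcal A$ be the event that every neighbor $u$ of $v_1$ has $\mu_u<1/2$. Put
$$\phi(v)=\prod_{w\in(v_1,v]}\frac{\mu_w}{1-\mu_w},$$
where $(v_1,v]$ is the path from $v_1$ to $v$ without $v_1$. On $\mathcal A$, let $\phi_{(j)}$ be the $j$-th largest value of $\phi$.

Let $\rho_{(j)}$ be the $j$-th largest rumor centrality. Conditioning on $G_N$ and using (F1) gives
$$\mathbb P[\mathrm{rk}(v_1)=j]=\mathbb E\big[\mathbf 1\{v_1=v_{RC}\}\,\rho_{(j)}/\rho_{(1)}\big].$$
By (F2), the indicator converges almost surely to $\mathbf 1_{\mathcal A}$, and $\rho(v)/\rho(v_1)\to\phi(v)$ for each $v$. On $\mathcal A$ and for large $N$, both $\rho$ and $\phi$ decrease along paths leaving $v_1$. Their $j$ largest values are then attained within depth $j-1$.

Bounded convergence now gives the limit below. The limits sum to one because $\mathrm{rk}(v_1)$ is tight, by (F1) and (F3). Hence $X$ exists, and
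$$\mathbb P[X=j]=\mathbb E[\mathbf 1_{\mathcal A}\,\phi_{(j)}].\tag{7}$$

**Step 2: counting in one subtree.** Consider a $(d-1)$-ary tree with root $o$. Give it masses $\nu_w$, generated from $\nu_o=1$ by independent Dirichlet$(a,\dots,a)$ splits. For $z\in(0,1]$ define
$$\psi_z(v)=\prod_{w\in(o,v]}z\nu_w,\qquad\mathcal M(z,t)=\#\{v:\psi_z(v)\ge e^{-t}\}.$$

**Lemma 5.** *Let $s\ge s_0(d)$ be an integer, $e^{-\sqrt s}\le z\le1$ and $t\ge0$. Then:*

*(a) $\mathbb E\mathcal M(z,t)\le Cze^{\kappa s+t/s}$;*

*(b) $\mathbb E\mathcal M(\frac1{2d},\kappa s^2)\ge ce^{2\kappa s}$;*

*(c) $\|\mathcal M(z,t)\|_j\le Cj\sqrt s\,ze^{\kappa s+t/s}$ for all integers $j\ge1$.*

*Proof.* For $v$ at depth $k$, we can write $-\log\psi_z(v)=-k\log z+\sum_{j=1}^kj\xi_j$, where the $\xi_j$ are independent exponentials of rate $a$. Let $Z(z)=\sum_v\psi_z(v)^{1/s}$. Since $(d-1)a=1+a$,
$$g(z):=\mathbb EZ(z)=\sum_{k\ge0}b_kz^{k/s},\qquad b_k=\prod_{j=1}^k\frac{1+a}{a+j/s}.$$
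Direct integration gives
$$\int_0^1\log\frac{1+a}{a+y}\,dy=\int_0^1\frac{y}{a+y}\,dy=\kappa.\tag{8}$$
Comparing the sum $\log b_s$ with the first integral shows that $b_s\asymp e^{\kappa s}$.

For $j\le2s$, the increment $\log(b_j/b_{j-1})$ has the sign and the order of $1-j/s$. For $j>2s$ it is at most $-c$. Therefore
$$b_k\le Ce^{\kappa s}\exp\big(-c\min\{(k-s)^2/s,\ |k-s|\}\big),$$
and $b_k\ge ce^{\kappa s}$ for $s-\sqrt s\le k\le s$. Since $z^{k/s}\le ze^{(s-k)_+/\sqrt s}$, summation gives
$$g(z)\le C\sqrt s\,ze^{\kappa s},\qquad\sum_{k<s/2}b_kz^{k/s}\le Cze^{\kappa s}.\tag{9}$$

(a) Tilt each $\xi_j$ to rate $a+j/s$. The contribution of depth $k$ to $\mathbb E\mathcal M(z,t)$ then equals
$$b_kz^{k/s}e^{t/s}\;\mathbb E\big[e^{Y_k-y_k}\mathbf 1\{Y_k\le y_k\}\big].\tag{10}$$
Here $y_k=(t+k\log z)/s$ and $Y_k=\sum_{j\le k}\frac j{as+j}E_j$, with independent unit exponentials $E_j$.

For $k\ge s/2$, the variance of $Y_k$ is at least $cs$, and all its coefficients are at most one. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt s$ of the normal one with the same mean and variance. Every unit interval thus has probability at most $C/\sqrt s$, so the expectation in (10) is at most $C/\sqrt s$. For $k<s/2$ it is at most one. Now (9) gives (a).

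(b) Take $z=\frac1{2d}$, $t=\kappa s^2$ and $s-\sqrt s\le k\le s$. Then $y_k=\kappa s+O(1)$. The variance of $Y_k$ is $\asymp s$, and its mean is $\kappa s+O(\sqrt s)$ by (8). For a large constant $A=A(d)$ and $s\ge A^2$, the same normal approximation gives
$$\mathbb P[y_k-A<Y_k\le y_k]\ge\frac{cA-C}{\sqrt s}\ge\frac1{\sqrt s}.$$
Each of these values of $k$ therefore contributes at least $ce^{2\kappa s}/\sqrt s$ in (10). Summing over them proves (b).

(c) For $z\in(0,1]$ put $W(z)=Z(z)/g(z)$. Splitting at the root gives
$$W(z)=\frac1{g(z)}+\sum_{i=1}^{d-1}A_iW_i(z\nu_i),\qquad A_i=\frac{(z\nu_i)^{1/s}g(z\nu_i)}{g(z)}\le1,$$
where the $W_i$ are independent copies of $W$, independent of the root split. Taking expectations gives $1/g(z)+\sum_i\mathbb EA_i=1$. In particular, $\bar u:=\mathbb EA_i\le1/2$.

We claim that $\sum_i\mathbb EA_i^2\le2/3$. By the series for $g$, the variable $A_i$ is a convex combination of powers $\nu_i^\alpha$, where we allow $\nu_i^\infty=0$. Recall that $\mathbb E\nu_i^\alpha=a/(a+\alpha)$. If two such powers have means $u$ and $u'$, their product therefore has mean $uu'/(u+u'-uu')$, read as $0$ when $uu'=0$. This function is concave in each variable separately. Two applications of Jensen's inequality give
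$$\mathbb EA_i^2\le\frac{\bar u}{2-\bar u}\le\frac23\bar u,$$
which proves the claim.

Next, by an induction in the style of Rösler [15], we show that
$$\mathbb Ee^{\theta W(z)}\le e^{\theta+2d^2\theta^2}\qquad\text{for all }z\in(0,1],\ \ 0\le\theta\le\tfrac1{2d^2}.$$
Truncate the sum defining $Z$ at a finite depth, keep the normalizer $g$, and induct on the depth, starting from the empty sum. Given the root split, the induction hypothesis bounds the conditional expectation by $e^V$, where
$$V=\frac{\theta}{g(z)}+\sum_i\big(\theta A_i+2d^2\theta^2A_i^2\big).$$
We have $0\le V\le2d\theta$ and $\mathbb EV\le\theta+\frac43d^2\theta^2$. Hoeffding's lemma gives $\log\mathbb Ee^V\le\mathbb EV+d^2\theta^2/2$, which closes the induction. Monotone convergence removes the truncation.

It follows that $\|W(z)\|_j\le Cj$. Since $\mathcal M(z,t)\le e^{t/s}g(z)W(z)$, part (c) follows from (9). $\blacksquare$

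**Step 3: the moment bound.** Let $\mathcal N(t)=\mathbf 1_{\mathcal A}\cdot\#\{v:\phi(v)\ge e^{-t}\}$. We first show that, for large integers $s$ and all $t\ge0$,
$$\|\mathcal N(t)\|_s\le Ce^{\kappa s+t/s}.\tag{11}$$
We use the Marcinkiewicz–Zygmund inequality in the following form: for i.i.d. $V_i\ge0$ and $s\ge2$,
$$\Big\|\sum_{i\le b}V_i\Big\|_s\le b\,\mathbb EV_1+C\sqrt{sb}\,\|V_1\|_s.\tag{12}$$

Let $H=\{u:\mu_u>s^{-4}\}$, and reveal the splits at its nodes in breadth-first order. Each split has conditional probability at least $c$ of having two coordinates at least $1/3$. If $b$ splits have this property, there are $b+1$ disjoint subtrees of mass above $s^{-4}/3$, so $b<3s^4$. Thus $|H|$ is stochastically dominated by a sum of $3s^4$ independent geometric variables of parameter $c$. Each has $L^s$ norm at most $Cs$, so (12) gives $\big\||H|\big\|_s\le Cs^4$.

Let $\partial H$ be the set of nodes outside $H$ whose parent is in $H$. Then $|H|\le|\partial H|\le d|H|$. Given $H$, the splits in the subtrees rooted at $\partial H$ are still independent and have their original laws.

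On $\mathcal A$, each factor of $\phi$ is at most $\min\{1,2\mu_w\}$. Hence, in the subtree of $u\in\partial H$, the function $\phi$ is bounded by that subtree's copy of $\psi_z$ with $z=2s^{-4}$. It follows that
$$\mathcal N(t)\le|H|+\sum_{u\in\partial H}\mathcal M_u\le2\sum_{u\in\partial H}\mathcal M_u,$$
where, given $H$, the $\mathcal M_u\ge1$ are independent copies of $\mathcal M(2s^{-4},t)$.

Put $b=|\partial H|$. By (12) and Lemma 5(a),(c), the conditional $L^s$ norm of the last sum is at most
$$Cs^{-4}e^{\kappa s+t/s}\big(b+s^2\sqrt b\big)\le Cs^{-4}e^{\kappa s+t/s}\big(b+s^4\big).$$
Since $\|b\|_s\le Cs^4$, this proves (11).

In (7), group the indices $j$ by the integer $t\ge1$ for which $e^{-t}<\phi_{(j)}\le e^{1-t}$. All indices in group $t$ are at most $\mathcal N(t)$. Using (11) with $s+2$ in place of $s$,
$$\mathbb EX^s\le\sum_{t\ge1}e^{1-t}\,\mathbb E\big[\mathcal N(t)^{s+1}\big]\le e\big(Ce^{\kappa(s+2)}\big)^{s+1}\sum_{t\ge1}e^{-t/(s+2)}\le(C_0e^{\kappa s})^s.$$
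Enlarging $C_0$ covers small $s$.

**Step 4: the lower bound on the tail.** Fix a neighbor $u$ of $v_1$. The event $\mathcal A\cap\{\mu_u\ge\frac1{2d}\}$ has positive probability and depends only on the split at $v_1$. On this event, $\phi\ge\frac1{2d}\psi_{1/(2d)}$ throughout the subtree of $u$.

Let $\mathcal M=\mathcal M(\frac1{2d},\kappa s^2)$ in that subtree. It is independent of the split at $v_1$. By Lemma 5(b),(c) and the Paley–Zygmund inequality,
$$\mathbb P\big[\mathcal M\ge\tfrac12\mathbb E\mathcal M\big]\ge c/s.$$
So there is a constant $c_1>0$ such that, with $x=c_1e^{2\kappa s}$, the following holds with probability at least $c/s$: the event $\mathcal A$ occurs, and at least $2x$ nodes have $\phi\ge e^{-\kappa s^2}/(2d)$. By (7), for large $s$,
$$\mathbb P[X>x]\ge\frac cs\,x\,e^{-\kappa s^2}\ge e^{-\kappa s^2}.$$
For large $t$, take $s=\lfloor\sqrt{t/\kappa}\rfloor$ and $c_0\le c_1e^{-2\kappa}$. For the remaining bounded range of $t$, decrease $c_0$ until $c_0e^{2\sqrt{\kappa t}}<1$. This completes the proof of Proposition 1. $\blacksquare$

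## V. Conclusion

We determined the budget for finding a diffusion source on a regular tree with any number of rounds of unreliable id/dir queries, up to a factor depending only on the degree. Each additional round lowers the exponent of $n_\delta$ from $1/R$ to $1/(R+1)$, and the order of the fully adaptive budget is reached after $\Theta(\sqrt{\log(1/\delta)})$ rounds. Our bounds do not identify the leading constants.
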